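# Sharp conditions on prescribed inertia for the summability hypothesis of inertial proximal point algorithms in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A weak convergence theorem of S. Tiammee and J. Tiammee for minimization, equilibrium and fixed point problems assumes that $\sum\theta_n\|x_n-x_{n-1}\|<\infty$, which is a condition on the unknown iterates. We determine which sequences $\{\theta_n\}\subset[0,1]$, fixed in advance, guarantee it for all solvable problems and all starting points, when the averaging weights stay away from $0$ and $1$. Let $\bar\theta_n=(\theta_1+\dots+\theta_n)/n$. For a family of nonexpansive mappings the exact condition is $\sum\theta_n^2<\infty$. For one mapping, constant control parameters and $\limsup\theta_n$ below an explicit bound, it is $\sum\bar\theta_n^2<\infty$. For minimization alone, with a constant step and $\limsup\theta_n<1$, it is $\sum\bar\theta_n^2/n<\infty$. In this last setting we also prove that $\|x_n-x_{n-1}\|=o(1/n)$. Examples show that the bound $1/3$ obtained for the equilibrium problem alone cannot be raised, and that the restriction $\limsup\theta_n<1$ cannot be dropped.

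*2020 Mathematics Subject Classification.* 47H09; 47J25; 90C25.

*Key words and phrases.* Inertial proximal point algorithm; summability condition; equilibrium problem; nonexpansive mapping; Cesàro sequence space.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space. We consider three problems in $H$: to minimize a proper, convex and lower semi-continuous function $g$, to find a point of the set
$$EP(f)=\{x\in H: f(x,y)\ge0\ \text{ for all } y\in H\}$$
for a bifunction $f$, and to find a point of the fixed point set $F(T)$ of a nonexpansive mapping $T$. The proximal point algorithm of Martinet [18] and Rockafellar [20] treats the first problem by iterating the resolvent
$$J_\lambda x=\operatorname{prox}_{\lambda g}x=\operatorname*{argmin}_{u\in H}\Big[g(u)+\frac1{2\lambda}\|u-x\|^2\Big].$$
The second problem has a similar resolvent $T_r^f$, recalled in Section 2.

In 2001, Alvarez and Attouch [1] applied the resolvent of a maximal monotone operator at the extrapolated point
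$$s_n=x_n+\theta_n(x_n-x_{n-1}).\tag{1.1}$$
Their weak convergence theorem assumes $\sup\theta_n<1$ and $\sum\theta_n\|x_n-x_{n-1}\|^2<\infty$. They showed that the latter holds automatically when $\{\theta_n\}$ is nondecreasing and $\sup\theta_n<1/3$. Many later theorems, such as that of Kaewkhao et al. [16], assume instead that
$$\sum_{n=1}^\infty\theta_n\|x_n-x_{n-1}\|<\infty.\tag{S}$$
This condition makes the inertial method a summable perturbation of the method without inertia. In 2024, S. Tiammee and J. Tiammee [21] used (S) as a hypothesis of their weak convergence theorem for the algorithm
$$\begin{cases}
s_n=x_n+\theta_n(x_n-x_{n-1}),\\
w_n=(1-\gamma_n)s_n+\gamma_nT_ns_n,\\
y_n=T^f_{r_n}J_{\lambda_n}w_n,\\
z_n=(1-\beta_n)y_n+\beta_nT_ny_n,\\
x_{n+1}=(1-\alpha_n)T_nz_n+\alpha_nT_ny_n,\qquad n\ge1,
\end{cases}\tag{1.2}$$
where $\{T_n\}$ is a family of nonexpansive mappings and $\theta_n\in[0,1]$.

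One can enforce (S) by reducing $\theta_n$ during the computation. When $\{\theta_n\}$ is prescribed, the usual way to secure (S) is to take $\sum\theta_n<\infty$; the experiment in [21] has $\theta_n=2^{-n}$. We ask how far this requirement can be relaxed. Put
$$\bar\theta_n=\frac{\theta_1+\dots+\theta_n}{n},$$
and suppose that $\alpha_n,\beta_n,\gamma_n$ stay in a compact subset of $(0,1)$. We prove that (S) holds for all solvable problems and all starting points if and only if

1. $\sum\theta_n^2<\infty$, for families $\{T_n\}$ as in [21];
2. $\sum\bar\theta_n^2<\infty$, for $T_n=T$ and constant control parameters, provided that $\limsup\theta_n$ is below an explicit bound, equal to $1/3$ for the equilibrium problem alone;
3. $\sum\bar\theta_n^2/n<\infty$, for minimization alone with a constant step, provided that $\limsup\theta_n<1$.

The three conditions are different, and no monotonicity of $\{\theta_n\}$ is assumed.

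The closest earlier results are energy estimates. Bounds on $\sum\|x_n-x_{n-1}\|^2$ appear in [1, 4], and sufficiency in the first case follows from a bound of that kind. The other two cases need bounds on the individual steps. For minimization without inertia, $\|x_n-x_{n-1}\|=o(1/n)$ is known; see [13] and [6, Theorem 3.1]. For constant inertia in $(0,1)$, the energy method of Attouch and Cabot [3] gives $o(n^{-1/2})$. We obtain $o(1/n)$ for every sequence with $\limsup\theta_n<1$. This also holds for the forward–backward method with a constant step at most $1/L$, where $L$ is the Lipschitz constant of the gradient.

In the negative direction, Bauschke and Tung [7] showed that forward–backward iterates can fail to converge in norm whatever the inertial parameters are. Hence (S) can fail when $\inf\theta_n>0$. We are not aware of an earlier necessary and sufficient condition.

Section 2 collects notation and known tools. The three characterizations are proved in Section 3. Section 4 compares them and examines the restrictions on $\limsup\theta_n$.

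## 2. PRELIMINARIES

For a sequence $\{x_n\}_{n\ge0}$, the point $s_n$ is always given by (1.1). We write
$$v_n=x_n-x_{n-1},\qquad d_n=\|v_n\|,$$
and, for $j\ge0$,
$$I_j=\{n:2^j\le n<2^{j+1}\},\qquad \Theta_j=\sum_{n\in I_j}\theta_n,\qquad D_j=\max_{n\in I_j}d_n.$$

Bifunctions $f:H\times H\to\mathbb R$ are assumed to satisfy, for all $x,y,z\in H$:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semi-continuous.

For $r>0$, $T_r^fx$ is the point $z$ with $f(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y$. If $A:H\to H$ is continuous and monotone, then $f(x,y)=r^{-1}\langle Ax,y-x\rangle$ satisfies (A1)–(A4), and $T_r^f=(I+A)^{-1}$.

**Definition 2.1** ([19]). A family $\{T_n\}$ satisfies the *NST-condition (I) with $T$* if $\emptyset\ne F(T)\subset\bigcap_nF(T_n)$ and, for every bounded sequence $\{p_n\}$, $\|p_n-T_np_n\|\to0$ implies $\|p_n-Tp_n\|\to0$.

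**Definition 2.2.** For $\rho>0$, let $\mathcal A_\rho$ be the class of mappings $U:H\to H$ such that
$$\|Ux-Uy\|^2\le\|x-y\|^2-\rho\|(x-Ux)-(y-Uy)\|^2\quad\text{for all }x,y\in H.$$
Equivalently, $(1+\rho)U-\rho I$ is nonexpansive, that is, $U$ is $1/(1+\rho)$-averaged.

**Lemma 2.1** ([5, 12]). *The resolvents $J_\lambda$ and $T_r^f$ are well defined and belong to $\mathcal A_1$. Their fixed point sets are $\operatorname{argmin}g$ and $EP(f)$. If $U_i\in\mathcal A_{\rho_i}$ for $i=1,2$, then $U_1U_2\in\mathcal A_\rho$ with $1/\rho=1/\rho_1+1/\rho_2$.*

**Lemma 2.2** ([8, Lemma 2.3]). *Let $h:H\to\mathbb R$ be convex with $L$-Lipschitz gradient, and let $\lambda>0$ satisfy $\lambda L\le1$. Put $\varphi=\lambda(g+h)$ and $x=J_\lambda(s-\lambda\nabla h(s))$, where $s\in H$. Then*
$$\varphi(x)+\tfrac12\|x-q\|^2\le\varphi(q)+\tfrac12\|s-q\|^2\quad\text{for all }q\in H.$$

The next lemma is a discrete form of the smoothing effect of Brézis [10]; compare [2, Theorem 4.3.2] and [11, 15]. We include a proof because the coefficient $1$ of $\|\omega\|^2$ is essential later.

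**Lemma 2.3.** *Let $\varphi$ be proper, convex and lower semi-continuous. For $1\le n\le m$, let $t_n>0$, $p_n=\operatorname{prox}_{t_n\varphi}p_{n-1}$ and $\zeta_n=(p_{n-1}-p_n)/t_n\in\partial\varphi(p_n)$. If $\omega\in\partial\varphi(q)$ and $\sigma=t_1+\dots+t_m$, then*
$$\|\zeta_m\|^2\le\|\omega\|^2+\sigma^{-2}\|p_0-q\|^2.$$

*Proof.* Monotonicity of $\partial\varphi$ gives $\|\zeta_{n+1}\|\le\|\zeta_n\|$. Convexity then gives
$$\varphi(p_n)-\varphi(p_m)\ge\|\zeta_m\|^2\sum_{n<i\le m}t_i$$
and
$$t_n(\varphi(p_n)-\varphi(q))+\tfrac12t_n^2\|\zeta_n\|^2\le\tfrac12\|p_{n-1}-q\|^2-\tfrac12\|p_n-q\|^2.$$
Summing over $n$, we obtain
$$\sigma(\varphi(p_m)-\varphi(q))+\tfrac12\|p_m-q\|^2+\tfrac12\sigma^2\|\zeta_m\|^2\le\tfrac12\|p_0-q\|^2.$$
Since $\varphi(p_m)-\varphi(q)\ge\langle\omega,p_m-q\rangle$, the first two terms add up to at least $-\frac12\sigma^2\|\omega\|^2$. □

We also use the standard block description of Cesàro-type sequence spaces; see [9, 14].

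**Lemma 2.4.** *Let $\theta_n\ge0$ and $\nu\in\{1,2\}$. The following are equivalent:*

(i) $\sum_n n^{1-\nu}\bar\theta_n^2<\infty$;

(ii) $\{2^{-\nu j/2}\Theta_j\}\in\ell^2$;

(iii) *$\sum_jc_j2^{-\nu j/2}\Theta_j<\infty$ for every nonnegative $\{c_j\}\in\ell^2$.*

*Proof.* For $n\in I_j$ we have $\sum_{i<j}\Theta_i\le n\bar\theta_n\le\sum_{i\le j}\Theta_i$. Thus (i) says that $\{2^{-\nu j/2}\sum_{i\le j}\Theta_i\}\in\ell^2$. This sequence dominates the one in (ii), and it is the convolution of that sequence with the summable sequence $\{2^{-\nu j/2}\}$. Hence (i) and (ii) are equivalent. The equivalence of (ii) and (iii) follows from the Cauchy–Schwarz inequality and the uniform boundedness principle. □

Finally, suppose that $0\le\theta_n\le\theta<1$. Following Attouch and Cabot [3, 4], put $t_n=1+\theta_n+\theta_n\theta_{n+1}+\cdots$. Then
$$t_n-1=\theta_nt_{n+1},\qquad 0\le t_n-1\le\frac{\theta}{1-\theta}.$$
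For a scalar or vector sequence $\{h_n\}$, let $\hat h_n=h_{n-1}+t_n(h_n-h_{n-1})$. Then $h_n$ is a convex combination of $h_{n-1}$ and $\hat h_n$, and
$$\hat h_{n+1}-\hat h_n=t_{n+1}\big(h_{n+1}-h_n-\theta_n(h_n-h_{n-1})\big).\tag{2.1}$$

## 3. MAIN RESULTS

By a *problem* we mean, as in [21], a real Hilbert space $H$ together with the following data:

- a proper, convex and lower semi-continuous function $g$ on $H$;
- a bifunction $f$ satisfying (A1)–(A4);
- nonexpansive mappings $T_n,T:H\to H$ such that $\{T_n\}$ satisfies the NST-condition (I) with $T$.

We require that $\Omega=\operatorname{argmin}g\cap EP(f)\cap\bigcap_nF(T_n)$ be nonempty.

The *control parameters* are fixed in advance. We assume that $\lambda_n,r_n>0$ and that $\alpha_n,\beta_n,\gamma_n$ lie in a compact subset of $(0,1)$. We say that $\{\theta_n\}\subset[0,1]$ *guarantees* (S) for a class of problems if the sequence (1.2) satisfies (S) for every problem of the class and all $x_0,x_1\in H$.

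Write (1.2) as $x_{n+1}=U_ns_n$. Every point of $\Omega$ is fixed by every $U_n$.

**Lemma 3.1.** *We have $U_n\in\mathcal A_{\rho_n}$, where*
$$\frac1{\rho_n}=2+\frac{\gamma_n}{1-\gamma_n}+\frac1{(1-\alpha_n)\beta_n(1-\beta_n)}+\frac{1-\alpha_n}{\alpha_n}.\tag{3.1}$$

*Proof.* We omit the index $n$. The mapping $(1-\gamma)I+\gamma T$ belongs to $\mathcal A_{(1-\gamma)/\gamma}$. By Lemma 2.1, it remains to treat the last two lines of (1.2).

For two inputs $y,y'$, put $a=y-y'$, $b=Ty-Ty'$ and $c=Tz-Tz'$. The outputs differ by $e=(1-\alpha)c+\alpha b$. Since $\|b\|\le\|a\|$ and $\|c\|\le\|(1-\beta)a+\beta b\|$, we have
$$\|a\|^2-\|e\|^2\ge(1-\alpha)\beta(1-\beta)\|a-b\|^2+\alpha(1-\alpha)\|b-c\|^2.$$
Also $\|a-e\|\le\|a-b\|+(1-\alpha)\|b-c\|$. The Cauchy–Schwarz inequality gives
$$\|a-e\|^2\le\Big(\frac1{(1-\alpha)\beta(1-\beta)}+\frac{1-\alpha}\alpha\Big)\big(\|a\|^2-\|e\|^2\big).\qquad\square$$

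For $0<\rho\le1$, let $\vartheta(\rho)$ be the root in $(0,1)$ of
$$\vartheta(1+\vartheta)=\rho(1-\vartheta)^2.$$
In particular, $\vartheta(1)=1/3$. The following energy estimate uses the method of [1, 4].

**Lemma 3.2.** *Let $0<\rho\le1$ and $0\le\theta_n\le\theta<\vartheta(\rho)$. Suppose that*
$$\|x_{n+1}\|^2\le\|s_n\|^2-\rho\|x_{n+1}-s_n\|^2\quad\text{for all }n\ge1.$$
*Then $\sup_n\|x_n\|^2+\sum_nd_n^2\le C(\|x_0\|^2+\|x_1\|^2)$, where $C$ depends only on $\rho$ and $\theta$.*

*Proof.* Put $h_n=\|x_n\|^2$. We have
$$\|s_n\|^2=h_n+\theta_n(h_n-h_{n-1})+\theta_n(1+\theta_n)d_n^2$$
and
$$\|x_{n+1}-s_n\|^2\ge(1-\theta_n)d_{n+1}^2-\theta_n(1-\theta_n)d_n^2.$$
Let $A_n=(t_n-1)(1+\rho+(1-\rho)\theta_n)$. By (2.1),
$$\hat h_{n+1}-\hat h_n\le A_nd_n^2-\rho(t_{n+1}-t_n+1)d_{n+1}^2.$$
Moreover,
$$\begin{aligned}
\rho(t_{n+1}-t_n+1)-A_{n+1}&=\rho-\rho(t_n-1)-(t_{n+1}-1)(1+(1-\rho)\theta_{n+1})\\
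&\ge\frac{\rho(1-\theta)^2-\theta(1+\theta)}{1-\theta}=:\kappa>0.
\end{aligned}$$
Thus $V_n=\hat h_n+A_nd_n^2$ satisfies $V_{n+1}\le V_n-\kappa d_{n+1}^2$.

In particular $\hat h_n\le V_1$, and induction gives $h_n\le B:=\max\{h_0,V_1\}$. It follows that $V_n\ge\hat h_n\ge-\theta B/(1-\theta)$. Hence $\kappa\sum_{n\ge2}d_n^2\le B/(1-\theta)$. Since $B\le C(h_0+h_1)$, the lemma follows. □

For a single mapping, the equation of the steps $v_n$ is adjoint to an inertial iteration run backwards in time. This yields the next lemma. A related use of time reversal is the H-duality of [17].

**Lemma 3.3.** *Let $0<\rho\le1$, $0\le\theta_n\le\theta<\vartheta(\rho)$, $U\in\mathcal A_\rho$ and $x_{n+1}=Us_n$. Then*
$$d_N\le C(d_k+d_{k+1})\quad\text{for all }N\ge k\ge1,$$
*where $C$ depends only on $\rho$ and $\theta$.*

*Proof.* For $n\ge2$, put
$$a_n=s_n-s_{n-1}=(1+\theta_n)v_n-\theta_{n-1}v_{n-1}.$$
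Since $v_{n+1}=Us_n-Us_{n-1}$, we have $\|(1+\rho)v_{n+1}-\rho a_n\|\le\|a_n\|$. So there is a linear operator $Q_n$, of rank and norm at most one, with $Q_na_n=(1+\rho)v_{n+1}-\rho a_n$. The operator $M_n=(\rho I+Q_n)/(1+\rho)$ satisfies
$$M_na_n=v_{n+1},\qquad M_n^*\in\mathcal A_\rho.$$

Fix $N\ge k+1$ and a unit vector $e$. Starting from $\xi_{N+1}=\xi_N=e$, define backwards
$$\sigma_n=\xi_n+\theta_n(\xi_n-\xi_{n+1})\quad(k<n\le N),\qquad \xi_n=M_n^*\sigma_{n+1}\quad(k<n<N).$$
The finite sequence $\xi_{N+1},\xi_N,\dots,\xi_{k+1}$ satisfies the hypothesis of Lemma 3.2 with the inertial parameters in reverse order. It can be continued as a constant sequence with zero inertia. Hence $\|\xi_n\|\le C$ and $\|\sigma_n\|\le C$.

Put $W_n=\langle\sigma_n,v_n\rangle-\theta_{n-1}\langle\xi_n,v_{n-1}\rangle$. For $k<n<N$,
$$W_{n+1}=\langle\xi_n,a_n\rangle-\theta_n\langle\xi_{n+1},v_n\rangle=W_n.$$
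Therefore
$$\langle e,v_N-\theta_{N-1}v_{N-1}\rangle=W_N=W_{k+1}\le C(d_k+d_{k+1}).$$
As $e$ is arbitrary, $d_N\le\theta d_{N-1}+C(d_k+d_{k+1})$ for all $N>k$. Iterating this inequality proves the lemma. □

For minimization we need a bound that holds for all $\theta<1$. We obtain it by comparing the sequence with ordinary proximal sequences on shorter and shorter intervals.

**Lemma 3.4.** *Let $\varphi$ be proper, convex and lower semi-continuous, and let $0\le\theta_n\le\theta<1$. Suppose that*
$$\varphi(x_{n+1})+\tfrac12\|x_{n+1}-q\|^2\le\varphi(q)+\tfrac12\|s_n-q\|^2\quad\text{for all }q\in H,\ n\ge1.\tag{3.2}$$

(i) *If $\varphi$ has a minimizer, then $\sum nd_n^2<\infty$.*

(ii) *There is $C$, depending only on $\theta$, such that for all integers $J\ge0$ and $N>2^J$,*
$$d_N^2\le C\,2^{-J}\sum_{n=N-2^J}^{N+1}d_n^2.$$

*Proof.* Throughout the proof, $C$ denotes constants depending only on $\theta$.

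**Step 1: basic inequalities.** Put $E_n=\varphi(x_n)+\frac12d_n^2$, which is finite for $n\ge2$, and let $\kappa=(1-\theta^2)/2$. Taking $q=x_n$ in (3.2) gives $E_{n+1}\le E_n-\kappa d_n^2$. Hence
$$E_m-\varphi(x_l)\ge\kappa\sum_{i=m}^ld_i^2\qquad(2\le m\le l).\tag{3.3}$$
Put $\xi_n=s_n-x_{n+1}$ and $\delta_n=d_n^2+d_{n+1}^2$, so that $\|\xi_n\|^2\le2\delta_n$. Expanding (3.2), we get
$$\varphi(x_{n+1})-\varphi(q)\le\langle\xi_n,x_{n+1}-q\rangle+\delta_n.\tag{3.4}$$
Consequently,
$$\langle\xi_n-\omega,x_{n+1}-q\rangle\ge-\delta_n\quad\text{whenever }\omega\in\partial\varphi(q).\tag{3.5}$$
By (2.1), $\hat x_{n+1}=\hat x_n-t_{n+1}\xi_n$. Also $\|\hat x_n-x_n\|\le Cd_n$. Replacing $x_{n+1}$ by $\hat x_{n+1}$ in the inner product in (3.4), we obtain
$$t_{n+1}(E_{n+1}-\varphi(q))\le\tfrac12\|\hat x_n-q\|^2-\tfrac12\|\hat x_{n+1}-q\|^2+C\delta_n.\tag{3.6}$$

Suppose that $q$ is a minimizer. Then (3.3) gives $\kappa\sum_{i\ge m}d_i^2\le E_m-\varphi(q)$, and so $\sum\delta_n<\infty$. By (3.6), $\sum_{m\ge2}(E_m-\varphi(q))<\infty$. Thus $\sum_{m\ge2}\sum_{i\ge m}d_i^2<\infty$, which proves (i).

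For (ii), fix $N$ and $J$. For $0\le j\le J$, define
$$n_j=N-2^j,\qquad S_j=\sum_{n=n_j}^N\delta_n,\qquad a_j=2^{-j}S_j,$$
$$K_j=\inf\big\{\|\omega\|^2+4^{1-j}\|\hat x_{n_j}-q\|^2:\ q\in H,\ \omega\in\partial\varphi(q)\big\}.$$

**Step 2: $K_{j-1}\le K_j+C2^{-j}a_j$ for $1\le j\le J$.** Let $p_{n_j}=\hat x_{n_j}$. For $n_j\le n<n_{j-1}$, let
$$p_{n+1}=\operatorname{prox}_{t_{n+1}\varphi}p_n,\qquad \zeta_{n+1}=(p_n-p_{n+1})/t_{n+1}.$$
These step sizes add up to at least $2^{j-1}$, so Lemma 2.3 gives $\|\zeta_{n_{j-1}}\|^2\le K_j$.

With $\Delta=t_{n+1}(\xi_n-\zeta_{n+1})$ we have $\hat x_n-p_n=\hat x_{n+1}-p_{n+1}+\Delta$. By (3.5),
$$\begin{aligned}
\|\hat x_n-p_n\|^2-\|\hat x_{n+1}-p_{n+1}\|^2
&=\|\Delta\|^2+2\langle\Delta,\hat x_{n+1}-x_{n+1}\rangle+2\langle\Delta,x_{n+1}-p_{n+1}\rangle\\
&\ge-\|\hat x_{n+1}-x_{n+1}\|^2-2t_{n+1}\delta_n\ \ge\ -C\delta_n.
\end{aligned}$$
Thus $\|\hat x_{n_{j-1}}-p_{n_{j-1}}\|^2\le CS_j$. The claim follows by using the pair $(p_{n_{j-1}},\zeta_{n_{j-1}})$ in the definition of $K_{j-1}$.

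**Step 3: $a_{j-1}\le C(K_j+2^{-j}a_j)$ for $1\le j\le J$.** Let $\omega\in\partial\varphi(q)$ and $\sigma=\sum_{n=n_j}^Nt_{n+1}\le C2^j$. Then
$$\begin{aligned}
\sigma(\varphi(q)-\varphi(x_{N+1}))&\le\sigma^2\|\omega\|^2+\tfrac14\|x_{N+1}-q\|^2\\
&\le\sigma^2\|\omega\|^2+\tfrac12\|\hat x_{N+1}-q\|^2+CS_j.
\end{aligned}$$
Add this to the sum of (3.6) over $n_j\le n\le N$. We get
$$\sum_{m=n_j+1}^{N+1}t_m(E_m-\varphi(x_{N+1}))\le\sigma^2\|\omega\|^2+\tfrac12\|\hat x_{n_j}-q\|^2+CS_j.$$
By (3.3), all terms on the left are nonnegative, and each of the $2^{j-1}$ terms with $m\le n_{j-1}$ is at least $\kappa S_{j-1}/2$. Divide by $4^j$ and take the infimum over $(q,\omega)$.

**Step 4: $K_J\le Ca_J$.** Choose $n\in[n_J,N]$ with $\delta_n\le a_J$. Put $q=\operatorname{prox}_\varphi s_n$ and $\omega=s_n-q\in\partial\varphi(q)$. Since $\xi_n-\omega=q-x_{n+1}$, inequality (3.5) gives $\|x_{n+1}-q\|^2\le\delta_n$. Hence $\|\omega\|^2\le9a_J$. Moreover,
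$$\|\hat x_{n_J}-q\|^2\le C\Big(\sum_{i=n_J}^N\sqrt{\delta_i}\Big)^2\le C4^Ja_J,$$
and the claim follows.

**Step 5: conclusion.** Let $C_1\ge1$ be a constant valid in Steps 2 and 3, and put $B_j=\max\{K_j,a_j/C_1\}$. Those steps give
$$B_{j-1}\le(1+C_1^22^{-j})B_j.$$
The product of these factors is at most $\exp(C_1^2)$. Therefore, by Step 4,
$$d_N^2\le a_0\le C_1\exp(C_1^2)B_J\le Ca_J.\qquad\square$$

The last lemma supplies lower bounds.

**Lemma 3.5.** *Let $\theta_n\in[0,1]$ and $\limsup\theta_n<1$. There are $\varepsilon,C>0$ with the following property. If $a\in\mathbb C$, $\operatorname{Re}a\ge0$, $|a|\le\varepsilon$ and*
$$\chi_0=\chi_1=1,\qquad(1+a)\chi_{n+1}=\chi_n+\theta_n(\chi_n-\chi_{n-1}),\tag{3.7}$$
*then*
$$|\chi_n-\chi_{n-1}|\ge\tfrac12|a|\exp\big(-Cn(\operatorname{Re}a+|a|^2)\big)\quad\text{for all }n\ge2.$$

*Proof.* Define
$$m_0=0,\qquad m_n=1+\theta_nm_{n-1}.\tag{3.8}$$
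Then $M=\sup m_n<\infty$. Take $\varepsilon=1/(16M^2)$. We show by induction that $\chi_n\ne0$ and that $q_n=\chi_{n-1}/\chi_n-1$ satisfies
$$|q_n-am_{n-1}|\le8M^2m_{n-1}|a|^2.\tag{3.9}$$
This is true for $n=1$. If it is true for $n$, then $|q_n|\le\frac32m_{n-1}|a|\le\frac12$. Hence $\chi_{n+1}\ne0$ and
$$q_{n+1}=\frac{a+\theta_nq_n}{1-\theta_nq_n}=a+\theta_nq_n+\theta_nq_nq_{n+1}.$$
The first expression gives $|q_{n+1}|\le3M|a|$, so $|q_nq_{n+1}|\le8M^2|a|^2$. The second expression now gives (3.9) for $n+1$.

By (3.9), for $n\ge2$ we have $|q_n|\ge|a|/2$ and $|1+q_n|^2\le1+C(\operatorname{Re}a+|a|^2)$. It remains to note that
$$|\chi_n-\chi_{n-1}|=|q_n|\prod_{i=2}^n|1+q_i|^{-1}.\qquad\square$$

We can now prove the main theorems. Complex sequence spaces are regarded as real Hilbert spaces.

**Theorem 3.1.** *Let $\lambda_n,r_n>0$, and let $\alpha_n,\beta_n,\gamma_n$ lie in a compact subset of $(0,1)$. A sequence $\{\theta_n\}\subset[0,1]$ guarantees* (S) *for the class of all problems if and only if*
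$$\sum_{n=1}^\infty\theta_n^2<\infty.$$

*Proof.* Suppose that the series converges, and let $p\in\Omega$. By Lemma 3.1, all $U_n$ belong to one class $\mathcal A_\rho$ with $0<\rho\le1$. Since $\theta_n\to0$, Lemma 3.2 applies to a tail of $\{x_n-p\}$. Thus $\sum d_n^2<\infty$, and (S) follows from the Cauchy–Schwarz inequality.

Conversely, suppose that the series diverges. Choose $1=N_1<N_2<\cdots$ such that
$$\Lambda_k:=\Big(\sum_{N_k\le n<N_{k+1}}\theta_{n+1}^2\Big)^{1/2}\ge3.$$
Let $H=\ell^2(\mathbb N,\mathbb C)$, $g=0$ and $f=0$. For $N_k\le n<N_{k+1}$, put $\omega_n=\theta_{n+1}/\Lambda_k$ and
$$T_n=\operatorname{diag}(0,\dots,0,e^{i\omega_n},1,1,\dots),$$
with $e^{i\omega_n}$ in position $k$. Let $T=\operatorname{diag}(1-1/k)_{k\ge1}$. Then $F(T)=\Omega=\{0\}$.

If $\{p_n\}$ is bounded and $p_n-T_np_n\to0$, then each coordinate of $p_n$ tends to zero. Since $I-T$ is compact, $p_n-Tp_n\to0$. So the NST-condition (I) holds.

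Here $U_n=\pi_n(T_n)$, where
$$\pi_n(z)=z(1-\gamma_n+\gamma_nz)(1-\mu_n+\mu_nz),\qquad\mu_n=(1-\alpha_n)\beta_n.$$
For $z=e^{i\omega}$ with $0\le\omega\le1/3$, each of the last two factors has argument in $[0,\omega]$ and squared modulus at least $1-\omega^2/4$. Hence
$$|\pi_n(e^{i\omega})|\ge1-\omega^2/4,\qquad|1-\pi_n(e^{i\omega})|\ge\sin\omega\ge\omega/2.$$

Take $x_0=x_1=(1/k)_{k\ge1}$ and fix $k$. Let $\chi_n$ and $\sigma_n$ be the $k$-th coordinates of $kx_n$ and $ks_n$. Put
$$e_n=\theta_n|\chi_n-\chi_{n-1}|,\qquad\Sigma=\sum_{N_k<n\le N_{k+1}}e_n.$$
We have $\chi_n=1$ for $n\le N_k$, so $e_{N_k}=0$ and $\sigma_{N_k}=1$.

Suppose that $\Sigma\le1/4$. On the block $N_k\le n<N_{k+1}$ we have $\sum\omega_n^2=1$ and
$$|\sigma_{n+1}|\ge(1-\omega_n^2/4)|\sigma_n|-e_{n+1}.$$
Hence $|\sigma_n|\ge3/4-\Sigma\ge1/2$ on this block, and
$$e_{n+1}\ge\theta_{n+1}|\chi_{n+1}-\sigma_n|-e_n\ge\tfrac14\theta_{n+1}\omega_n-e_n.$$
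Summing gives $2\Sigma\ge\Lambda_k/4\ge3/4$, a contradiction. Therefore
$$\sum_{N_k<n\le N_{k+1}}\theta_nd_n\ge\frac1{4k}$$
for every $k$, and (S) fails. □

**Theorem 3.2.** *Let the control parameters be constants $\alpha,\beta,\gamma\in(0,1)$ and $\lambda,r>0$, and let $\rho$ be given by* (3.1). *Let $\{\theta_n\}\subset[0,1]$ satisfy $\limsup\theta_n<\vartheta(\rho)$. Then $\{\theta_n\}$ guarantees* (S) *for the problems with $T_n=T$ for all $n$ if and only if*
$$\sum_{n=1}^\infty\Big(\frac{\theta_1+\dots+\theta_n}n\Big)^2<\infty.\tag{3.10}$$
*For the problems with $T_n=T=I$ and $g=0$, the same equivalence holds whenever $\limsup\theta_n<1/3$.*

*Proof.* We have $x_{n+1}=Us_n$, with $U\in\mathcal A_\rho$ in the first case and $U=T_r^f\in\mathcal A_1$ in the second. Lemmas 3.2 and 3.3 apply to a tail of the sequence, after translation by a point of $\Omega$. Thus $\sum d_n^2<\infty$, and for large $j$ we have $D_j\le C(d_k+d_{k+1})$ for every $k\in I_{j-1}$. Squaring and summing over these $k$ gives
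$$2^jD_j^2\le C\sum_{k\in I_{j-1}}(d_k^2+d_{k+1}^2).$$
So $\{2^{j/2}D_j\}\in\ell^2$. If (3.10) holds, Lemma 2.4 with $\nu=1$ yields
$$\sum_n\theta_nd_n\le\sum_j\Theta_jD_j<\infty.$$

If (3.10) fails, Lemma 2.4 provides a nonnegative $\{c_j\}\in\ell^2$ with $\sum c_j2^{-j/2}\Theta_j=\infty$. Take $\varepsilon$ from Lemma 3.5. On $H=\ell^2(\mathbb N_0,\mathbb C)$, let
$$A=\operatorname{diag}(i\varepsilon2^{-j/2}),\qquad f(x,y)=r^{-1}\langle Ax,y-x\rangle,\qquad g=0,\qquad T_n=T=I.$$
Then $\Omega=\{0\}$ and $U=(I+A)^{-1}$. Start from $x_0=x_1=(c_j)$. Lemma 3.5, applied to the $j$-th coordinate, gives a constant $\eta>0$ such that
$$d_n\ge\eta c_j2^{-j/2}\qquad(n\in I_j,\ j\ge1).$$
Hence (S) fails. This problem belongs to both classes. □

**Theorem 3.3.** *Let $\lambda_n=\lambda>0$, and let $\{\theta_n\}\subset[0,1]$ satisfy $\limsup\theta_n<1$. Consider the problems with $T_n=T=I$ and $f=0$, for which* (1.2) *reads $x_{n+1}=J_\lambda s_n$.*

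(i) *For every such problem and all $x_0,x_1$, we have $\sum_j4^jD_j^2<\infty$. In particular, $\|x_n-x_{n-1}\|=o(1/n)$.*

(ii) *The sequence $\{\theta_n\}$ guarantees* (S) *for these problems if and only if*
$$\sum_{n=1}^\infty\frac1n\Big(\frac{\theta_1+\dots+\theta_n}n\Big)^2<\infty.\tag{3.11}$$

*Proof.* (i) By Lemma 2.2 with $h=0$, Lemma 3.4 applies to a tail of the sequence with $\varphi=\lambda g$. For large $j$ and $N\in I_j$, use Lemma 3.4(ii) with $J=j-1$. This gives
$$4^jD_j^2\le C\sum_{n=2^{j-1}}^{2^{j+1}}nd_n^2.$$
The right side is summable in $j$ by Lemma 3.4(i).

(ii) If (3.11) holds, then (i) and Lemma 2.4 with $\nu=2$ give $\sum\Theta_jD_j<\infty$. So (S) holds.

If (3.11) fails, choose a nonnegative $\{c_j\}\in\ell^2$ with $\sum c_j2^{-j}\Theta_j=\infty$. On $\ell^2(\mathbb N_0,\mathbb R)$, take
$$A=\operatorname{diag}(\varepsilon2^{-j}),\qquad g(x)=\frac1{2\lambda}\langle Ax,x\rangle,\qquad x_0=x_1=(c_j).$$
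Then $J_\lambda=(I+A)^{-1}$. By Lemma 3.5, there is $\eta>0$ with $d_n\ge\eta c_j2^{-j}$ for $n\in I_j$ and $j\ge1$. Hence (S) fails. □

**Corollary 3.1.** *Let $\{\theta_n\}\subset[0,1]$. In both statements below, $H$, $x_0$ and $x_1$ range over all choices.*

(i) *Let $0<\rho\le1$ and $\limsup\theta_n<\vartheta(\rho)$. Then* (S) *holds for all iterations $x_{n+1}=Us_n$ with $U\in\mathcal A_\rho$ and $F(U)\ne\emptyset$ if and only if* (3.10) *holds.*

(ii) *Let $\lambda>0$ and $\limsup\theta_n<1$. Consider the iterations $x_{n+1}=J_\lambda(s_n-\lambda\nabla h(s_n))$, where $h$ is convex with $L$-Lipschitz gradient, $\lambda L\le1$, and $g+h$ has a minimizer. All of them satisfy $\|x_n-x_{n-1}\|=o(1/n)$. They all satisfy* (S) *if and only if* (3.11) *holds.*

*Proof.* The upper bounds in Theorem 3.2 use only $U\in\mathcal A_\rho$ and a fixed point of $U$. Those in Theorem 3.3 use only (3.2) and a minimizer of $\varphi$, and (3.2) holds here by Lemma 2.2. The examples proving necessity belong to the present classes. □

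**Remark 3.1.**

(i) The statement of [21, Theorem 3.1] allows all $\alpha_n,\gamma_n\in[0,1]$, but our Theorem 3.1 needs some restriction on them. Take $H=\mathbb R$, $g=0$, $f=0$, $T_n=T=-I$, $\alpha_n=1$, $\gamma_n=0$ and $x_0=x_1=1$. From $x_1$ on, the iterates alternate in sign and $|x_n|\ge1$. So (S) fails whenever $\sum\theta_n=\infty$.

(ii) Our theorems describe the range of the hypothesis (S), which is not necessary for convergence. For instance, a constant $\theta_n\in(0,1/3)$ violates (3.11), although the inertial proximal algorithm with a constant step then converges weakly [1].

## 4. EXAMPLES

We first compare the three conditions.

**Example 4.1.** Fix constant control parameters, let $\rho$ be given by (3.1), and let $0<c<\vartheta(\rho)$. The table shows when (S) is guaranteed.

| $\theta_n$ | Families (Theorem 3.1) | One mapping (Theorem 3.2) | Minimization (Theorem 3.3) |
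|---|---|---|---|
| $n^{-a}$, $a>0$ | iff $a>1/2$ | iff $a>1/2$ | always |
| $(\log(n+2))^{-a}$, $a>0$ | never | never | iff $a>1/2$ |
| $c$ at the indices $\lfloor k^a\rfloor$, $a>1$; otherwise $0$ | never | iff $a>2$ | always |
| $c$ at the primes; otherwise $0$ | no | no | yes |

In the third row $\bar\theta_n$ has order $n^{1/a-1}$, and in the last row it has order $1/\log n$. In the last row we also have $\sum\theta_n^2/n=\infty$, so the estimate $\sum nd_n^2<\infty$ alone would not give (S).

The next example shows that the constant $1/3$ in Theorem 3.2 cannot be raised, even for very sparse inertia.

**Example 4.2.** *For every $\theta\in(1/3,1)$ there are a sequence $\theta_n\in\{0,\theta\}$ with $\theta_1+\dots+\theta_n=O(\log n)$ and a Lipschitz monotone mapping $A:\mathbb R^3\to\mathbb R^3$ with $A0=0$, such that the iteration $x_{n+1}=(I+A)^{-1}s_n$ has an unbounded orbit.*

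*Proof.* Put $\mu(W)=(1+\theta)W-\theta W^2-1$. Then
$$\operatorname{Re}\mu(e^{i\phi})=(1-\cos\phi)(2\theta\cos\phi+\theta-1),$$
which is positive for small $\phi>0$. Hence we can fix $W$ with $0<|W|<1$ such that $\mu=\mu(W)$ has positive real part. The number $X=1/W$ is a root of
$$(1+\mu)X^2-(1+\theta)X+\theta=0.$$
Let $X'$ be the other root. Choose an integer $K$ with $|X|^K\ge16$, and put $\varepsilon=\sqrt{\operatorname{Re}\mu}$.

Let $n_k=2^{2^k}$ for $k\ge k_0$, where $k_0$ is so large that $n_k+K2^k<n_{k+1}$ for all these $k$. Put $\theta_n=\theta$ for $n_k\le n<n_k+K2^k$, and $\theta_n=0$ otherwise. Then $\theta_1+\dots+\theta_n=O(\log n)$.

Define
$$a_n=(n+2)^{-2},\qquad e_1=0,\qquad e_{n+1}=\theta_ne_n+a_{n+1},\qquad\tau_n=\sum_{i>n}e_i.$$
The series converges because $\theta<1$. We have $\tau_0=\tau_1>\tau_2>\cdots\to0$, and for $n\ge1$,
$$(n+3)^{-3}\le a_n-a_{n+1}\le a_{n+1}\le\tau_n-\tau_{n+1}.$$
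Put $b_{n_k}=\pm\varepsilon(n_k+3)^{-3}$, with signs to be chosen, and $b_n=0$ for all other $n$.

Let $a,b:\mathbb R\to\mathbb R$ take the values $a_n,b_n$ at $\tau_n$ for $n\ge1$. Let them be affine between consecutive nodes, zero on $(-\infty,0]$ and constant on $[\tau_1,\infty)$. Then $a$ is nondecreasing and $1$-Lipschitz, and $|b(\tau)-b(\tau')|\le\varepsilon|a(\tau)-a(\tau')|$. On $\mathbb R\times\mathbb C$, define
$$A(\tau,\chi)=\big(a(\tau),\ \mu\chi+b(\tau)\big).$$
Writing $\Delta$ for the difference of values at two points, we have
$$\langle\Delta A,\Delta x\rangle\ge|\Delta a|^2+\varepsilon^2|\Delta\chi|^2-\varepsilon|\Delta a||\Delta\chi|\ge0.$$
So $A$ is Lipschitz and monotone for every choice of signs.

The orbit starting from $x_0=x_1=(\tau_1,0)$ is $x_n=(\tau_n,\chi_n)$, where
$$(1+\mu)\chi_{n+1}+b_{n+1}=\chi_n+\theta_n(\chi_n-\chi_{n-1}).$$
Put $Z_n=\chi_n-X'\chi_{n-1}$. Once the earlier signs are fixed, the two choices of $b_{n_k}$ give values of $Z_{n_k}$ at distance $2|b_{n_k}|/|1+\mu|$ from each other. Choose the sign so that $|Z_{n_k}|\ge|b_{n_k}|/|1+\mu|$.

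For $n_k\le n<n_k+K2^k$ we have $Z_{n+1}=XZ_n$. Therefore
$$|Z_{n_k+K2^k}|\ge\frac{\varepsilon\,n_k^4}{|1+\mu|(n_k+3)^3}\to\infty.\qquad\square$$

This iteration is (1.2) with $f(x,y)=r^{-1}\langle Ax,y-x\rangle$, $g=0$ and $T_n=I$. Condition (3.10) holds. However, (S) fails, since otherwise the inequality $\|x_{n+1}\|\le\|x_n\|+\theta_nd_n$ would make the orbit bounded. We do not decide the endpoint case $\limsup\theta_n=1/3$, and we do not claim that $\vartheta(\rho)$ is the best bound for the full algorithm (1.2).

Finally, the restriction $\limsup\theta_n<1$ cannot be removed from Theorem 3.3(ii).

**Example 4.3.** *Let $\theta_n=1$ for $4^k\le n<4^k+2^k$, $k\ge1$, and $\theta_n=0$ otherwise. Then* (3.11) *holds, but* (S) *fails for a convex quadratic function and suitable starting points.*

*Proof.* Since $\theta_1+\dots+\theta_n\le2\sqrt n$, condition (3.11) holds. On $\ell^2(\mathbb N,\mathbb R)$, take
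$$A=\operatorname{diag}(4^{-k}/8),\qquad g(x)=\frac1{2\lambda}\langle Ax,x\rangle,\qquad x_0=x_1=(1/k)_{k\ge1}.$$
Fix $k$. The $k$-th coordinate $\chi_n$ of $kx_n$ satisfies (3.7) with $a=4^{-k}/8$. The numbers (3.8) satisfy
$$m_{4^k+i-1}=i+1\quad(0\le i\le2^k),\qquad\sum_{n\le2\cdot4^k}m_n\le2\cdot4^k+\sum_{l=1}^k4^l\le4^{k+1}.$$
Put $e_n=\chi_{n-1}-\chi_n$. Then
$$e_{n+1}=\frac{\theta_ne_n+a\chi_n}{1+a}=\theta_ne_n+a\chi_{n+1}.$$
By induction, the first expression gives $0\le e_{n+1}\le am_n$ and $1/2\le\chi_{n+1}\le1$ for $n\le2\cdot4^k$. The second expression then gives $e_{n+1}\ge am_n/2$ in the same range. Hence
$$\sum_{4^k\le n<4^k+2^k}\theta_nd_n\ge\frac a{2k}\sum_{i=0}^{2^k-1}(i+1)\ge\frac1{32k},$$
and the sum over $k$ diverges. □
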